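# On rank dependence of the monotonicity of multiplicative update rules for weighted nonnegative tensor factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multiplicative update (MU) rule that is monotone for all nonnegative matrix factorization (NMF) problems is known to be monotone for all weighted nonnegative tensor factorization (WNTF) problems. We ask whether it is enough to check problems of bounded rank. We answer this question for the β-divergence with unit exponent and positive data, allowing any decomposition of the derivative into two continuous positive parts. If 1/2 ≤ β ≤ 2, monotonicity on 1 × 1 problems implies monotonicity on all WNTF problems. For every other β, including the Itakura-Saito case, and every K, some decomposition is monotone on all WNTF updates of rank at most K and fails on an unweighted NMF problem of rank K + 1.

## 1. Introduction

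Multiplicative update (MU) rules [1] are a standard tool for nonnegative matrix factorization (NMF) and for weighted nonnegative tensor factorization (WNTF). A rule is specified by a divergence, a decomposition of its derivative as a difference of two positive functions, and an exponent η. The decomposition is not unique [2, 3], and its choice controls the length of the steps. A rule is monotone if its updates never increase the criterion.

Monotonicity is usually proved with an auxiliary function built from Jensen's inequality [1, 4]. For the β-divergence with the usual decomposition and η = 1, this was done for β ∈ [1, 2] in [5], for β = 0 in [6] and for β ∈ (0, 1) in [7]. The last work also obtains longer steps by moving along level sets of the auxiliary function. Other exponents are studied in [8], and general sufficient conditions are given in [9] and, for arbitrary tensor contractions, in [10]. For the Kullback-Leibler divergence, the classical auxiliary function cannot be tightened among separable majorants [11].

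Ozerov, Duong and Chevallier [3] compared classes of problems instead. They proved, for an arbitrary decomposition, that monotonicity for all NMF problems is equivalent to monotonicity for all WNTF problems. Their reductions remove the weights and the tensor structure, but they keep the number of latent components. It is thus natural to ask whether the rank can be removed too: *is there a rank up to which it suffices to check monotonicity?* We are not aware of earlier work on this question.

For convex divergences, Jensen's inequality readily shows that rank one suffices. Our contribution is a complete answer for the β-divergence with η = 1, positive data and continuous positive decompositions. The dividing line turns out not to be convexity.

- For β ∈ [1/2, 2], a rule is monotone if and only if it is monotone on 1 × 1 problems. This describes all monotone decompositions, including some that the auxiliary function of [7] cannot certify.
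- For β ∉ [1/2, 2], the first failure of monotonicity can occur at any prescribed rank K + 1 ≥ 2. The decompositions showing this are constructed for the purpose and differ from the usual one.

Section 2 presents the rules and a reformulation of one update. Section 3 contains the results and their proofs, and section 4 concludes.

## 2. MU rules and their rank

### 2.1. Weighted NMF and weighted NTF

Let $d(x|y)$, $x,y>0$, be a divergence whose derivative in $y$ is decomposed as

$$d'(x|y)=d'_+(x|y)-d'_-(x|y).\tag{1}$$

Throughout, $d'_+$ and $d'_-$ are continuous and positive on $(0,\infty)^2$.

An *elementary problem of rank $K$* consists of positive data $v_f$ and weights $b_f$ ($f=1,\dots,F$), positive coefficients $h_k$ ($k=1,\dots,K$), and a nonnegative matrix $\mathbf W=[w_{fk}]$ with no zero row or column. Its criterion is $\sum_f b_f\,d(v_f|\hat v_f)$, where $\hat v_f=\sum_k w_{fk}h_k$. The MU rule replaces every $h_k$ by $h_kr_k$, where

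$$r_k=\left(\frac{\sum_f b_fw_{fk}\,d'_-(v_f|\hat v_f)}{\sum_f b_fw_{fk}\,d'_+(v_f|\hat v_f)}\right)^{\eta}.\tag{2}$$

The rule is *$K$-monotone* if it never increases the criterion of an elementary problem of rank at most $K$, whatever $F$. It is *monotone* if this holds for all $K$.

In WNTF, the data tensor is approximated by a product of distinct factors summed over latent indices, and one factor is updated at a time. We call *rank of the update* the number of joint values of the latent indices carried by this factor. For NMF and PARAFAC it is the number of components.

The approximation is linear in the updated factor, and entries of this factor with different visible indices act on disjoint sets of data. Hence an update of rank $K$ splits into elementary problems of rank at most $K$, once zero weights and inactive components are dropped [3, lemma 1 and proof of proposition 1]. A $K$-monotone rule is therefore monotone on all WNTF updates of rank at most $K$ with positive data and positive approximation.

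### 2.2. The β-divergence with unit exponent

Let $\eta=1$ and $d_\beta(x|y)=\int_x^y(t-x)t^{\beta-2}dt$. For $r>0$ we put $\varphi_\gamma(r)=\int_1^r t^{\gamma-1}dt$, $\varphi=\varphi_{\beta-1}$, and

$$E(r)=d_\beta(1|r)=\varphi_\beta-\varphi,\qquad D(r)=d_\beta(r|1)=r\varphi-\varphi_\beta .$$

Both functions have a double zero at 1 and are positive elsewhere. Thus $\Gamma=1+D/E$ is analytic and greater than 1. Let $\lambda=(\Gamma-1)E'$. Since $D+E=(r-1)\varphi$ and $E'=(r-1)\varphi'$, we have

$$\Gamma E=(r-1)\varphi,\qquad \lambda=\varphi-\Gamma'E.\tag{3}$$

A *state* is a pair $s=(\rho,c)$ with $\rho>0$ and $c\ge\max(0,1-\rho)$. We attach to it the function

$$g_s=(1-\rho)\varphi+cE=c\,\varphi_\beta-(c+\rho-1)\varphi .\tag{4}$$

The state of a rule at $(x,y)$ is given by $\rho=d'_-/d'_+$ and $c=y^{\beta-1}/d'_+$. For this state $c+\rho-1=cx/y$, so that

$$d_\beta(x|yr)-d_\beta(x|y)=y\,d'_+(x|y)\,g_s(r).\tag{5}$$

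A *configuration* over a set $S$ of states is a nonnegative matrix $[m_{fk}]$ with no zero row or column, together with a state $s(f)=(\rho(f),c(f))\in S$ for each row. With $m_f=\sum_k m_{fk}$, its *ratios* and its *value* are

$$r_k=\frac{\sum_f m_{fk}\,\rho(f)}{\sum_f m_{fk}},\qquad 
\mathcal V=\sum_f m_f\,g_{s(f)}\Big(\sum_k\frac{m_{fk}}{m_f}\,r_k\Big).\tag{6}$$

We call $S$ *$K$-safe* if $\mathcal V\le0$ for all configurations over $S$ with at most $K$ columns.

## 3. New results on rank dependence of monotonicity

We first relate configurations to MU rules. The second part of the following lemma is the classical Jensen step [1, 4].

**Lemma 1.** *(a) A rule for $d_\beta$ with $\eta=1$ is $K$-monotone if and only if its set of states is $K$-safe.*

*(b) If the functions $u_s\ge g_s$ are convex on an interval containing the ratios of a configuration, then*

$$\mathcal V\le\sum_k\sum_f m_{fk}\,u_{s(f)}(r_k).\tag{7}$$

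*Proof:* Given an elementary problem, put $m_{fk}=b_fw_{fk}h_k\,d'_+(v_f|\hat v_f)$. The ratios (6) are those of (2), and by (5) the value is the change of the criterion. Conversely, a configuration whose states are taken at points $(x_f,y_f)$ arises from $v_f=x_f$, $h_k=1$, $w_{fk}=y_fm_{fk}/m_f$ and $b_f=m_f/(y_f\,d'_+(x_f|y_f))$. Part (b) is Jensen's inequality in each row. □

### 3.1. Cases where the rank does not matter

The convex case needs no assumption on the form of the divergence.

**Proposition 1** (convex divergences: rank one ⇔ all ranks). *If $d(x|y)$ is convex in $y$, then for any $\eta>0$ and any decomposition (1), a 1-monotone rule is monotone.*

*Proof:* Let $p_{fk}=w_{fk}h_k/\hat v_f$. By convexity, the updated criterion is at most $\sum_k\sum_f b_fp_{fk}\,d(v_f|\hat v_fr_k)$. The $k$-th term is the updated criterion of the rank-one problem with weights $b_fp_{fk}$, matrix $[\hat v_f]_f$ and coefficient 1. It is thus at most $\sum_f b_fp_{fk}\,d(v_f|\hat v_f)$. It remains to sum over $k$. □

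From now on $d=d_\beta$ and $\eta=1$. The next two lemmas allow us to go down to a single data point and to leave the convex range $[1,2]$.

**Lemma 2.** *For $\beta\in[1/2,2]$, the function $\Gamma$ is concave.*

*Proof:* For $\beta=2$ we have $\Gamma=2$. Let $\beta<2$. Expanding

$$\Gamma(1+e)=\frac{\int_0^1(1+ue)^{\beta-2}du}{\int_0^1u(1+ue)^{\beta-2}du}$$

to second order gives $\Gamma''(1)=(\beta-2)(\beta+1)/9<0$.

Suppose that $\Gamma''$ vanishes somewhere, and let $\ell$ be the tangent to $\Gamma$ at that point. Then $Z=(\Gamma-\ell)E=(r-1)\varphi-\ell E$ has at least five positive zeros, counted with multiplicity, and $Z''$ has at least three. But $Z''$ is $r^{\beta-3}$ times a polynomial of degree at most two. Hence $Z=0$ and $\Gamma$ is affine, a contradiction. □

**Lemma 3.** *For $\beta\in[1/2,1)$ and $\rho>0$, the function $r\mapsto(r-\rho)\lambda(r)$ is convex.*

*Proof:* We use the boundary-value method that is standard for complete Bernstein functions [12]. Let $A_\gamma(z)=\gamma z+1-\gamma-z^\gamma$ for $0<\gamma<1$. Then $\beta(1-\beta)D=A_\beta$ and $\beta(1-\beta)E=r^{\beta-1}A_{1-\beta}$, so

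$$\lambda(r)=\frac{r-1}{r}\,T(r),\qquad T=\frac{A_\beta}{A_{1-\beta}} .$$

The formula $z^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{z\,t^{\gamma-1}}{z+t}\,dt$ yields

$$A_\gamma(z)=(z-1)^2\,\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{t^\gamma\,dt}{(1+t)^2(z+t)} .$$

The last integral is positive for $z>0$ and nonreal for nonreal $z$. Thus $T$ is holomorphic on $\mathbb C\setminus(-\infty,0]$. It extends continuously to 0 and to each edge of the cut, where $A_{1-\beta}$ is nonreal. It tends to $T(\infty)=\beta/(1-\beta)$ as $|z|\to\infty$.

At $z=-t+i0$ with $t=e^u$, direct multiplication gives

$$\operatorname{Im}\big(A_\beta\overline{A_{1-\beta}}\big)=2t\sin(\pi\beta)\,\big[(1-\beta)\cosh\beta u-\beta\cosh(1-\beta)u-\cos\pi\beta\big].$$

Expand the bracket in powers of $u$. Its constant term $1-2\beta-\cos\pi\beta$ is concave in $\beta\in[1/2,1]$ and vanishes at both ends, so it is nonnegative. For $n\ge1$ the coefficient of $u^{2n}/(2n)!$ is $\beta(1-\beta)\big(\beta^{2n-1}-(1-\beta)^{2n-1}\big)\ge0$. Hence $\omega(t)=\pi^{-1}\operatorname{Im}T(-t+i0)\ge0$.

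Cauchy's formula on a keyhole contour gives $T(r)=T(\infty)-\int_0^\infty\frac{\omega(t)}{r+t}dt$. By monotone convergence this also holds at $r=0$. Subtracting, we obtain

$$\lambda(r)=\int_{[0,\infty)}\frac{r-1}{r+t}\,d\nu(t),$$

where the finite positive measure $\nu$ has an atom $T(0)=(1-\beta)/\beta$ at 0 and density $\omega(t)/t$ elsewhere. Finally, $(r-\rho)(r-1)/(r+t)$ is an affine function of $r$ plus $(\rho+t)(1+t)/(r+t)$, and is therefore convex. □

**Proposition 2** ($1/2\le\beta\le2$: scalar monotonicity ⇔ monotonicity). *Let $\beta\in[1/2,2]$ and $\eta=1$. The rule given by a decomposition (1) is monotone if and only if*

$$d_\beta\Big(x\,\Big|\,y\,\frac{d'_-(x|y)}{d'_+(x|y)}\Big)\le d_\beta(x|y)\quad\text{for all }x,y>0.\tag{8}$$

*Proof:* Condition (8) is monotonicity for $F=K=1$, so it is necessary.

Assume (8). By (3), $g_s(\rho)=(c-\Gamma(\rho))E(\rho)$. Hence by (5) every state of the rule with $x\ne y$ satisfies $c\le\Gamma(\rho)$, and so do the others by continuity. Lemma 2 gives $c\le\Gamma(r)+\Gamma'(r)(\rho-r)$ for all $r$. Substituting in (4) and using (3), we get

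$$g_s(r)\le(r-\rho)\lambda(r).$$

For $\beta\in[1,2]$, the function $u_s=g_s$ is convex by (4). For $\beta\in[1/2,1)$, the function $u_s=(r-\rho)\lambda(r)$ is convex by lemma 3. In both cases (7) and (6) give

$$\mathcal V\le\sum_k\lambda(r_k)\sum_f m_{fk}\big(r_k-\rho(f)\big)=0.\qquad\square$$

For example, $d_{1/2}(x|x^2/y)=d_{1/2}(x|y)$, so for $\beta=1/2$ condition (8) reads $d'_+\ge\sqrt y/(x+y)$. The extreme monotone decomposition is

$$d'_+(x|y)=\frac{y^{1/2}}{x+y},\qquad d'_-(x|y)=\frac{x^2y^{-3/2}}{x+y}.$$

On a scalar problem with $x=1$ and $y\to1$, its step is asymptotically $-2d'$, while the curvature of the auxiliary function of [7] tends to $3/2$. That function therefore increases, by $(1+o(1))(d')^2$, although the criterion never does.

### 3.2. Cases where every rank matters

In this section $\beta<1/2$ or $\beta>2$. We build a chain of states $s_0,\dots,s_K$ in which only consecutive states can give equality in (7), each pair at its own value of the ratio. After a small perturbation, the criterion can increase, but only when all these $K$ ratios and one further ratio are present.

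**Lemma 4.** *There is a state $s_*=(\rho_*,\Gamma(\rho_*))$ with $\rho_*\ne1$ such that $g_*=g_{s_*}$ and $\kappa=\lambda(\rho_*)/(\rho_*-1)$ satisfy*

$$g_*''(\rho_*)<\lambda'(\rho_*)<0,\qquad 0<\kappa<\min(1,1/\rho_*).\tag{9}$$

*Proof:* Differentiation, together with $rD'=D+\varphi_\beta$ and $rE'=\beta E+\varphi$, gives

$$\lambda'(r)-g''_{(r,\Gamma(r))}(r)=\Gamma'E'-\varphi'=\varphi'\Big(\frac{(r-1)(\varphi-\lambda)}{E}-1\Big),\tag{10}$$

$$\frac{r\lambda'}{\lambda}=\frac1{r-1}+\frac{\varphi_\beta}{D}-\frac{\varphi}{E}.\tag{11}$$

Moreover, $\lambda/(r-1)=r^{\beta-2}D/E>0$.

For $\beta<1/2$, let $r\to\infty$. Then $\varphi\to1/(1-\beta)$, $D\sim r/(1-\beta)$, and both $\varphi_\beta$ and $E$ are $o(\sqrt r)$. The last term of (11) dominates, so $\lambda'<0$. Both $\lambda$ and $r\lambda/(r-1)$ tend to $\max(\beta,0)/(1-\beta)$, which is less than 1 and less than the limit of $\varphi$. In particular (10) is eventually positive. Any large $\rho_*$ satisfies (9).

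For $\beta>2$, let $r\to0$. Then $\varphi\to-1/(\beta-1)$, $\varphi_\beta\to-1/\beta$, $D\to1/\beta$ and $E\to1/(\beta(\beta-1))$. Thus $\lambda$ tends to 0 from below, (11) tends to $\beta-2>0$, and the bracket in (10) tends to $\beta-1>0$. Any small $\rho_*$ satisfies (9). □

We fix such a state. By (3), the tangent to $g_*$ at $\rho_*$ is $L_*(r)=a_*(r-\rho_*)$, where $a_*=\lambda(\rho_*)$. We also fix a compact interval $J\not\ni1$, with $\rho_*$ in its interior, on which $g_*''<0$. Let $\sigma$ be the sign of $\rho_*-1$.

For functions $u_i,u_j$ attached to states with $\rho_i\ne\rho_j$, we write

$$[u_i,u_j](r)=(1-\theta)u_i(r)+\theta u_j(r),\qquad\theta=\frac{r-\rho_i}{\rho_j-\rho_i}.$$

For lines of the form

$$L_j(r)=a_j(r-\rho_j)-R_j^2,\qquad R_j\ge0,\tag{12}$$

expansion shows that

$$[L_i,L_j]=-\theta(1-\theta)\Delta_{ij}-\big((1-\theta)R_i-\theta R_j\big)^2,\tag{13}$$

where $\Delta_{ij}=(R_i+R_j)^2-(a_i-a_j)(\rho_j-\rho_i)$. In particular, $\Delta_{ij}\ge0$ implies $[L_i,L_j]\le0$ between $\rho_i$ and $\rho_j$.

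The chain starts at $s_0=(\rho_0,\max(0,1-\rho_0))$, with $\rho_0$ close to $\rho_0^*=(1-\kappa\rho_*)/(1-\kappa)$. By (9), $\rho_0^*>0$, and 1 lies strictly between $\rho_0^*$ and $\rho_*$. The function $g_0=g_{s_0}$ equals $(1-\rho_0)\varphi_\beta$ if $\beta<1/2$ and $(1-\rho_0)\varphi$ if $\beta>2$. In both cases it is strictly concave.

The tangent to $g_0$ at 1 is $L_0(r)=(1-\rho_0)(r-1)$. It has the form (12) with $a_0=1-\rho_0$ and $R_0=\sigma(1-\rho_0)$. For any other line $L_1$ of this form,

$$\Delta_{01}=a_1(\rho_1-1)+R_1^2-(1-\rho_0)(\rho_1-1-a_1-2\sigma R_1).\tag{14}$$

For $(\rho_1,a_1,R_1)$ near $(\rho_*,a_*,0)$, this is a nonconstant affine function of $\rho_0$. Its root depends continuously on these parameters and equals $\rho_0^*$ at $(\rho_*,a_*,0)$.

**Lemma 5.** *There is an open neighborhood $\mathcal N$ of $(\rho_0^*,s_*)$ such that, for $(\rho_0,s)\in\mathcal N$, the pair $s=(\rho,c)$ is a state, $\rho$ is interior to $J$, and the following hold.*

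*(a) $g_s''<0$ on $J$. If $L$ is tangent to $g_s$ at a point of $J$, then $\max(g_s,L)$ is convex on $(0,\infty)$ and equals $L$ on $J$.*

*(b) $[L_0,g_s](r)\le0$ for all $r\notin J$ between $\rho_0$ and $\rho$.*

*Proof:* (a) Near $s_*$ we have $c>1$ and $g_s''<0$ on $J$. The function

$$g_s''(r)=r^{\beta-3}\big(c(\beta-1)r-(c+\rho-1)(\beta-2)\big)$$

changes sign exactly once. On the concave side of the inflection point, and in a neighborhood of that point, $\max(g_s,L)=L$. On the other side it is a maximum of two convex functions.

(b) Let $G=[L_0,g_s]$. The functions $L_0$ and $g_s$ vanish at 1, with slopes $1-\rho_0$ and $1-\rho$. It follows that $G(1)=G'(1)=0$. Hence $G/(r-1)^2$ is jointly continuous in $(r,\rho_0,s)$. By compactness, it suffices to show that for $(\rho_0,s)=(\rho_0^*,s_*)$ this quotient is negative from $\rho_0^*$ up to, but excluding, $\rho_*$.

For these parameters, (13) and (14) give

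$$G=-(1-\theta)^2R_0^2+\theta(g_*-L_*).$$

So $G(\rho_0^*)<0$, and $G$ has a double zero at $\rho_*$ and is negative on both sides of it. The number of zeros of $G$ between $\rho_0^*$ and a point just beyond $\rho_*$, counted with multiplicity, is therefore even and at least four.

On the other hand, $G'''$ is $r^{\beta-4}$ times a polynomial of degree at most two. This polynomial is nonzero, since otherwise $G$ would be a nonzero quadratic with four zeros. By Rolle's theorem $G$ has at most five zeros. Its only zeros in the interval are thus double zeros at 1 and $\rho_*$, which proves the claim. □

We now construct the chain, writing $g_j=g_{s_j}$.

**Lemma 6.** *For every $K\ge1$ there are a state $s_0$ as above and states $s_1,\dots,s_K$, with distinct $\rho_j$ and $(\rho_0,s_j)\in\mathcal N$ for $j\ge1$, having the following properties. For $j\ge1$, $g_j$ has a tangent $L_j$ of the form (12) at a point $t_j$ interior to $J$, and*

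*(a) $R_0,\dots,R_{K-1}>0$, $R_K=0$ and $t_K=\rho_K$;*

*(b) $\Delta_{j-1,j}=0$ for $1\le j\le K$, and $\Delta_{ij}>0$ for $j\ge i+2$;*

*(c) the points*

$$z_j=\frac{R_j\rho_{j-1}+R_{j-1}\rho_j}{R_{j-1}+R_j}\qquad(1\le j\le K)\tag{15}$$

*are distinct and interior to $J$, and $t_j$ lies strictly between $z_j$ and $z_{j+1}$ for $1\le j<K$.*

*Proof:* Consider the tangency equations

$$g_{(\rho,c)}(t)=a(t-\rho)-R^2,\qquad g'_{(\rho,c)}(t)=a$$

in the unknowns $(c,t)$. At $(\rho,a,R)=(\rho_*,a_*,0)$ they have the solution $(\Gamma(\rho_*),\rho_*)$, with Jacobian determinant $E(\rho_*)g_*''(\rho_*)\ne0$. They therefore define smooth functions $c(\rho,a,R)$ and $t(\rho,a,R)$ nearby. Differentiating at this point and using (3), (10) and (9), we find

$$\frac{\partial c}{\partial\rho}=\Gamma'(\rho_*),\qquad\frac{\partial t}{\partial\rho}=1-\frac{\lambda'(\rho_*)}{g_*''(\rho_*)}\in(0,1).$$

So $t(\rho,a_*,0)$ lies strictly between $\rho_*$ and $\rho$ whenever $\rho\ne\rho_*$ is close to $\rho_*$.

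Put $(\rho_K,a_K,R_K)=(\rho_*,a_*,0)$ and, for $j=K-1,\dots,1$,

$$\rho_j=\rho_*-\sigma\delta\big(-\tfrac12\big)^j,\qquad R_j=\varepsilon^j,\qquad a_j=a_{j+1}+\frac{(R_j+R_{j+1})^2}{\rho_{j+1}-\rho_j}.$$

Let $(c_j,t_j)$ solve the tangency equations for $(\rho_j,a_j,R_j)$, and let $\rho_0$ be the root of (14). We first fix $\delta>0$ small, and then let $\varepsilon\to0$. Since $a_j\to a_*$ for $j\ge1$, everything is well defined, $(\rho_0,s_j)\in\mathcal N$, and the $t_j$ are interior to $J$. Property (a) and the equalities in (b) hold by construction.

Let $j\ge i+2$. These equalities and $R_l/R_i\to0$ for $l>i$ give $a_i-a_j=R_i^2(1+o(1))/(\rho_{i+1}-\rho_i)$. Hence

$$\frac{\Delta_{ij}}{R_i^2}=1-\frac{\rho_j-\rho_i}{\rho_{i+1}-\rho_i}+o(1).$$

The points $\rho_0,\dots,\rho_{K-1}$ alternate around $\rho_K$ at decreasing distances. So $\rho_j$ lies strictly between $\rho_i$ and $\rho_{i+1}$, and the limit is positive. This proves (b).

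Finally, $z_j\to\rho_j$. For $j<K$, the limit of $t_j$ lies strictly between $\rho_j$ and $\rho_*$, hence strictly between $\rho_j$ and $\rho_{j+1}$. This proves (c). □

By (13), the function $[L_{j-1},L_j]$ vanishes at $z_j$ and is negative elsewhere. In the next two lemmas we perturb $\rho_0$, and with it $s_0$ and $L_0$, while $s_1,\dots,s_K$ stay fixed.

**Lemma 7.** *After any sufficiently small perturbation of $\rho_0$, the set $\{s_0,\dots,s_K\}$ is $K$-safe.*

*Proof:* In a configuration, column $k$ defines a probability distribution on $\{\rho_0,\dots,\rho_K\}$ with mean $r_k$. Such a distribution is a mixture of distributions with the same mean, each supported on at most two points. By (7), it is enough to find majorants $u_j\ge g_j$, convex on an interval containing the ratios, such that

$$[u_i,u_j](r_k)\le0\quad\text{whenever }i<j\text{ and }r_k\text{ lies between }\rho_i\text{ and }\rho_j.\tag{16}$$

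Choose disjoint open neighborhoods $U_1,\dots,U_K\subset J$ of $z_1,\dots,z_K$. As there are at most $K$ ratios, either they all lie in $J$, or some $U_l$ contains none of them. We treat these $K+1$ cases with majorants that do not otherwise depend on the configuration.

*All ratios lie in $J$.* Since $g_0$ is strictly concave and $1\notin J$, there is $\xi>0$ with $g_0<L_0-\xi$ on $J$. Take $u_0=L_0-\xi$ and $u_j=L_j$ for $j\ge1$. Lowering $L_0$ increases $R_0$ and makes every $\Delta_{0j}$ positive. These strict inequalities survive a small perturbation of $\rho_0$, and (13) gives (16).

*No ratio lies in $U_l$.* Let $I\subset(0,\infty)$ be a compact interval containing $J$ and a neighborhood of $\rho_0$. Before perturbing $\rho_0$, we move the tangency points of $L_1,\dots,L_{l-1}$ so that

- $\Delta_{ij}\ge0$ for all $i<j$ with $(i,j)\ne(l-1,l)$, strictly if $i=0$;
- $[L_{l-1},L_l]<0$ on $I\setminus U_l$.

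For $l=1$ this already holds. For $1\le j<l$, moving the tangency point $t$ of $L_j$ changes $L_j(r)$ at the rate $g_j''(t)(r-t)$. Differentiate (13) for the pair $(j-1,j)$ at $r=z_j$, where the square vanishes and $0<\theta<1$. This gives

$$\frac{\partial\Delta_{j-1,j}}{\partial t}=-\frac{g_j''(t_j)(z_j-t_j)}{1-\theta}\ne0 .$$

Thus an arbitrarily small move of $L_j$ makes $\Delta_{j-1,j}$ positive. We make these moves for $j=l-1,\dots,1$ in this order, each small enough to preserve the strict inequalities already in force. The two properties follow, and they survive a small perturbation of $\rho_0$.

Now take $u_0=L_0$ and $u_j=\max(g_j,L_j)$ for $j\ge1$. These functions are convex by lemma 5(a). If $r_k\in J$, all $u_j$ agree with $L_j$ at $r_k$, and (16) follows from the two properties. If $r_k\notin J$, only pairs with $i=0$ occur in (16). For them

$$[u_0,u_j](r_k)=\max\big([L_0,L_j](r_k),\,[L_0,g_j](r_k)\big)\le0,$$

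by the two properties and lemma 5(b). □

**Lemma 8.** *After any sufficiently small perturbation of $\rho_0$ that makes $\Delta_{01}<0$, the set $\{s_0,\dots,s_K\}$ is not $(K+1)$-safe.*

*Proof:* We build a configuration with columns $0,\dots,K$ and rows $0,\dots,K+1$. Row $j\le K$ has state $s_j$, and row $K+1$ has state $s_K$. Entries not specified below are zero.

For $1\le k<K$ let $r_k=z_k$, computed from (15) after the perturbation. Let $r_K$ lie strictly between $\rho_{K-1}$ and $\rho_K$, close to $\rho_K$. Write $r_k=(1-\theta_k)\rho_{k-1}+\theta_k\rho_k$, so that $0<\theta_k<1$. Starting from $m_{01}=1$, define

$$m_{kk}=\frac{\theta_k}{1-\theta_k}\,m_{k-1,k}\quad(1\le k\le K),\qquad m_{k,k+1}=\frac{t_k-r_k}{r_{k+1}-t_k}\,m_{kk}\quad(1\le k<K).$$

These numbers are positive by lemma 6(c), and column $k\ge1$ has ratio $r_k$. For $1\le k<K$, the argument of $g_k$ in (6) is $t_k$. So row $k$ contributes $m_{kk}L_k(r_k)+m_{k,k+1}L_k(r_{k+1})$ to the value.

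Let $Q$ be the sum of $L_0(r_1)$ and the contributions of rows $1,\dots,K$. Grouping by columns gives

$$Q=\sum_{k=1}^K\frac{m_{k-1,k}}{1-\theta_k}\,[L_{k-1},L_k](r_k)+m_{KK}\,(g_K-L_K)(r_K).$$

By (13), the $k$-th summand is $-m_{k-1,k}\theta_k\Delta_{k-1,k}$ for $k<K$. The $K$-th is

$$-m_{K-1,K}\big(\theta_K\Delta_{K-1,K}+(1-\theta_K)R_{K-1}^2\big).$$

Let $\theta_K\to1$. Then $m_{K-1,K}$ stays bounded. The last term of $Q$ is $O(1-\theta_K)$, because $L_K$ is tangent to $g_K$ at $\rho_K$. Hence $Q\to-\theta_1\Delta_{01}>0$, where $\theta_1$ is read as 1 if $K=1$. We fix $r_K$ such that $Q>0$.

Finally, put $m_{00}=\mu>0$ and $m_{K+1,0}=\mu(1-\rho_0)/(\rho_K-1)>0$. Column 0 then has ratio 1, so row $K+1$ contributes zero. Row 0 contributes

$$(\mu+1)\,g_0\Big(1+\frac{r_1-1}{\mu+1}\Big),$$

which tends to $L_0(r_1)$ as $\mu\to\infty$. The value tends to $Q$ and is positive for large $\mu$. □

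It remains to turn these finitely many states into a decomposition.

**Proposition 3** ($\beta\notin[1/2,2]$: rank $K$ ⇏ rank $K+1$). *Let $\beta\notin[1/2,2]$, $\eta=1$ and $K\ge1$. There is a polynomial $p$ such that*

$$d'_+(x|y)=y^{\beta-2}(x+y)\,p\Big(\frac{x}{x+y}\Big),\qquad d'_-=d'_+-d'_\beta\tag{17}$$

*are positive and define a $K$-monotone rule that increases the criterion of some unweighted NMF problem of rank $K+1$.*

*Proof:* By (14), arbitrarily small perturbations of $\rho_0$ make $\Delta_{01}$ negative. Lemmas 7 and 8 thus give a set $S=\{s_0,\dots,s_K\}$ that is $K$-safe and not $(K+1)$-safe.

Let $\Sigma$ be the set of states $(\rho,c)$ such that $(\rho,c')$ is in the convex hull of $S$ for some $c'\ge c$. This set is $K$-safe. Indeed, raising $c$ leaves the ratios unchanged and does not lower the value, since $E\ge0$. Moreover, $g_s$ is affine in $s$. So a row whose state is in the convex hull of $S$ can be split into proportional rows with states in $S$, with no change of ratios or value.

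Represent a state by the point $(c+\rho-1,c)$ of the closed positive quadrant. Then $\Sigma$ is a compact convex polygon. It contains all points of the quadrant near the origin, because the segment from $s_0$ to $s_K$ crosses $\rho=1$ at a positive $c$. Its gauge

$$N(x,y)=\inf\{t>0:(x,y)/t\in\Sigma\}$$

is therefore continuous on the quadrant and positive away from the origin.

Choose points $(x_j,y_j)$ interior to $\Sigma$, on distinct rays from the origin, so close to the $s_j$ that the configuration of lemma 8 keeps a positive value. They satisfy $N(x_j,y_j)<1$. By Weierstrass approximation followed by a Lagrange correction, there is a polynomial $p$ with

$$p(u)>N(u,1-u)\ \text{ on }[0,1],\qquad p\Big(\frac{x_j}{x_j+y_j}\Big)=\frac1{x_j+y_j}\quad(0\le j\le K).$$

Put $P(x,y)=(x+y)\,p(x/(x+y))$. The state of the rule (17) at $(x,y)$ is represented by $(x,y)/P(x,y)$, which belongs to $\Sigma$ because $P>N$. In particular $\rho>0$, so $d'_-=\rho\,d'_+>0$. By lemma 1(a) the rule is $K$-monotone. Its states include the points $(x_j,y_j)$, so it increases the criterion of an elementary problem of rank $K+1$.

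We remove the weights as in [3, proposition 2]. The increase persists for nearby rational weights, which can be scaled to integers. Repeating row $f$ exactly $b_f$ times then gives an unweighted problem with the same rank, update and criterion. □

Propositions 2 and 3, together with the reduction of section 2.1, give the answer to our question.

**Theorem 1** (bounded rank suffices ⇔ $1/2\le\beta\le2$). *Consider MU rules for the β-divergence with $\eta=1$ and continuous positive decompositions (1), applied to positive data and positive approximations.*

*(a) If $1/2\le\beta\le2$, a rule is monotone on all WNTF updates if and only if it is monotone on $1\times1$ problems of rank one, that is, if and only if (8) holds.*

*(b) If $\beta<1/2$ or $\beta>2$, then for every $K\ge1$ some rule of the form (17) is monotone on all WNTF updates of rank at most $K$, and is not monotone for unweighted NMF of rank $K+1$.*

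## 4. Conclusion

Monotonicity of an MU rule does not depend on the weights or on the tensor structure [3], but it can depend on the rank. For the β-divergence with unit exponent there are only two situations. For β ∈ [1/2, 2], which includes nonconvex divergences, one scalar inequality characterizes all monotone decompositions. For all other β, each additional component strictly reduces the set of monotone decompositions. These results concern descent in one update and make no claim about convergence of the iterates. The corresponding classification for other exponents and other nonconvex divergences is left open.
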